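\documentclass[11pt]{article}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}

\title{A short convergence proof of the splitting augmented Lagrangian method for semicontinuous variables and cardinality constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the convergence theorem of Bai, Liang and Yang for their splitting and successively solving augmented Lagrangian (SSAL) method. The theorem states that accumulation points are first order stationary if successive differences of the iterates vanish, the multipliers are bounded and the Robinson condition holds. We read the required Lagrange multipliers off the limit of the algorithm's own multiplier, and verify them by one-sided derivatives along line segments. No lemma, multiplier theorem or subdifferential calculus is needed, and only the first of the three assumptions is used. An example shows that this assumption cannot be omitted.
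\end{abstract}

\noindent\textbf{Key words.} cardinality constraint, semicontinuous variables, ADMM, stationary point

\section{Introduction}\label{sec:intro}
This paper concerns the problem
\begin{align*}
{\rm (P)}\qquad \min\quad & f(x)\\
{\rm s.t.}\quad & x\in X,\qquad \|x\|_0\le K,\\
& x_i\in\{0\}\cup[a_i,b_i],\quad i=1,\dots,n,
\end{align*}
where $f:R^n\to R$ is differentiable, $X\subseteq R^n$ is closed and convex, $0<K<n$ and $0\le a_i\le b_i$. It models sparse portfolios and nonnegative sparse signal recovery, among other applications.

Bai, Liang and Yang \cite{BLY} introduced the SSAL method, an alternating direction method of multipliers (ADMM) for (P). In their setting $f$ is also convex and continuously differentiable, $X$ has interior points, and $0<a_i<b_i$. Their main result \cite[Theorem 4.3]{BLY} gives stationarity of accumulation points under three assumptions: vanishing successive differences, bounded multipliers and the Robinson condition. The proof attaches KKT multipliers to a subproblem at every iteration. It shows that they are bounded by normalizing them and contradicting the Robinson condition, and then extracts a convergent subsequence. Lu and Zhang \cite{LZ} had used this normalization argument for the penalty decomposition method, where the penalty parameter tends to infinity.

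Shorter arguments are known for related problems, and two of them are closest to ours. Li and Pong \cite[(8)--(12)]{LP} write the optimality conditions of the ADMM subproblems with the limiting subdifferential and use its closedness. To obtain the theorem of \cite{BLY} along this route, one must also bring in the constraint $X$ and describe the limiting normal cone of the nonconvex constraint set. Mei, Ke, Lou and Ahn \cite[Theorem 3]{MKLA}, for weakly convex objectives, take limits in the two inequalities that define the updates and then add them, which eliminates the multiplier. For (P), recovering Lagrange multipliers from that sum would take a constraint qualification and a multiplier theorem. Other conditional results of this kind are due to Magn\'usson et al.\ \cite{MWRF} and to Huang and Sidiropoulos \cite{HS}.

We also take limits in the defining inequalities. This step is standard and is not ours; see also the analysis of block coordinate descent in \cite[Section 4.1]{LZ}. Our observation is that, if the two limit inequalities are kept apart, they already are the stationary conditions up to a quadratic term. One gives the gradient inclusion, the other gives complementarity, and the multipliers are explicit. Thus we need no optimality conditions at the iterates, no bound on auxiliary multipliers, no closedness of normal cone mappings and no constraint qualification.

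Section \ref{sec:examples} recalls two applications, and Section \ref{sec:stationary} states the stationary conditions. Section \ref{sec:ssal} contains the algorithm, the theorem with its proof, and two corollaries. Section \ref{sec:numerical} gives a cycling example, and Section \ref{sec:conclusion} concludes.

\subsection{Notation}
The support of $x$ is $\{i:x_i\ne0\}$, and $\|x\|_0$ is its size. We write $\|\cdot\|$ for the Euclidean norm, $e_i$ for the $i$th unit vector, $\bar J$ for the complement of an index set $J$, and $x_J$ for the corresponding subvector. For real $\alpha$, put $\alpha^{\pm}=\max\{\pm\alpha,0\}$. At $x\in X$, the tangent cone is $T_X(x)$ and the normal cone is
\[
N_X(x)=\{v: v^T(u-x)\le0\ \text{ for all }u\in X\}.
\]

\section{Examples of applications}\label{sec:examples}
Both test problems of \cite{BLY} make use of our weaker standing assumptions.

\subsection{Portfolio selection problem}
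Here $f$ is the variance of the portfolio. The convex set used in \cite[Section 5.1]{BLY} is defined by a risk bound, a return bound, $\sum_i x_i=1$ and $0\le x\le b$. It lies in the nonnegative orthant and has no interior point.

\subsection{Compressed sensing problem}
Here $f$ is a least squares error and the entries of the signal lie between $0$ and an upper bound, so $a_i=0$. In \cite{BLY} this value is replaced by a small positive number. Theorem \ref{thm:main} applies without that change.

\section{The first order stationary conditions}\label{sec:stationary}
Let $\hat x\in X$ have support $J$. As in \cite[(3.2)]{BLY}, $\hat x$ satisfies the \emph{first order stationary conditions} if there are $\nu,\eta,\kappa\in R^n$ with
\begin{gather}
0\in\nabla f(\hat x)+\nu-\eta+\kappa+N_X(\hat x),\label{s1}\\
\nu_i(\hat x_i-b_i)=0,\qquad \eta_i(\hat x_i-a_i)=0,\qquad i=1,\dots,n,\label{s2}\\
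\nu\ge0,\qquad \eta\ge0,\qquad \kappa_J=0.\label{s3}
\end{gather}

We recall the Robinson condition of \cite{BLY} only for comparison. It asks that every vector of $R^{n+|J|}$ have the form
\[
(d_J-s,\ -d_J-t,\ d_{\bar J}),\qquad d\in T_X(\hat x),\quad s,t\in R^J,
\]
with $s_i\le0$ where $\hat x_i=b_i$ and $t_i\le0$ where $\hat x_i=a_i$. If $X$ lies in the nonnegative orthant, as in the portfolio problem, this fails at every feasible point. Indeed, $\bar J$ is nonempty because $K<n$, and every $d\in T_X(\hat x)$ has $d_{\bar J}\ge0$.

\section{SSAL algorithm}\label{sec:ssal}
We describe the iteration, prove the convergence theorem, and then draw two consequences for convex $f$.

\subsection{The two subproblems}
The set
\[
Y=\{y\in R^n:\ \|y\|_0\le K,\ \ y_i\in\{0\}\cup[a_i,b_i]\ \text{ for all }i\}
\]
is a finite union of compact boxes, and the feasible set of (P) is $X\cap Y$. Fix a penalty parameter $\rho>0$ and a step-size $\omega>0$, and let
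\[
L_\rho(x,y,\lambda)=f(x)+\lambda^T(y-x)+\frac\rho2\|y-x\|^2 .
\]
The method starts from $y^0\in Y$, $\lambda^0\in R^n$ and a minimizer $x^0$ of $L_\rho(\cdot,y^0,\lambda^0)$ on $X$. It then chooses in turn $y^{k+1}\in Y$, $x^{k+1}\in X$ and $\lambda^{k+1}$ such that
\begin{align}
L_\rho(x^k,y^{k+1},\lambda^k)&\le L_\rho(x^k,y,\lambda^k)\qquad\text{for all }y\in Y,\label{ystep}\\
L_\rho(x^{k+1},y^{k+1},\lambda^k)&\le L_\rho(x,y^{k+1},\lambda^k)\qquad\text{for all }x\in X,\label{xstep}\\
\lambda^{k+1}&=\lambda^k+\omega\rho\,(y^{k+1}-x^{k+1}).\label{lstep}
\end{align}
In practice it is stopped when $\|x^k-y^k\|$ is small. The analysis concerns any infinite sequence satisfying \eqref{ystep}--\eqref{lstep}, however the minimizers are computed and ties are broken.

\subsection{Convergence analysis}

\begin{theorem}\label{thm:main}
Suppose that, as $k\to\infty$ along some subsequence, $(x^k,y^k,\lambda^k)\to(\hat x,\hat y,\hat\lambda)$ and
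\begin{equation}\label{diff}
(x^{k+1},y^{k+1},\lambda^{k+1})-(x^k,y^k,\lambda^k)\to0 .
\end{equation}
Let $J$ be the support of $\hat x$. Then $\hat x=\hat y$ is feasible for {\rm(P)} and satisfies \eqref{s1}--\eqref{s3} with
\begin{equation}\label{mult}
(\nu_i,\eta_i,\kappa_i)=
\begin{cases}
(\hat\lambda_i^-,\ \hat\lambda_i^+,\ 0), & i\in J,\\
(0,\ 0,\ -\hat\lambda_i), & i\notin J.
\end{cases}
\end{equation}
\end{theorem}

This contains \cite[Theorem 4.3]{BLY}, which assumes \eqref{diff} for the whole sequence, together with boundedness of $\{\lambda^k\}$ and the Robinson condition at $\hat x$. The wording there could suggest that \eqref{diff} is a conclusion. However, both the comment after that theorem and its proof treat \eqref{diff} as an assumption, and Section \ref{sec:numerical} shows that the other reading is false.

\begin{proof}[Proof of Theorem \ref{thm:main}]
By \eqref{diff}, iterates $k$ and $k+1$ have the same limit along the subsequence. Hence \eqref{lstep} gives $\hat y=\hat x$, and this point lies in both closed sets $X$ and $Y$. Since $L_\rho$ is continuous, \eqref{ystep} and \eqref{xstep} become
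\begin{align}
0&\le\hat\lambda^T(y-\hat x)+\frac\rho2\|y-\hat x\|^2 &&\text{for all }y\in Y,\label{ylim}\\
0&\le f(x)-f(\hat x)-\hat\lambda^T(x-\hat x)+\frac\rho2\|x-\hat x\|^2 &&\text{for all }x\in X.\label{xlim}
\end{align}

Given $u\in X$, put $x=\hat x+t(u-\hat x)$ in \eqref{xlim}, divide by $t$ and let $t\downarrow0$. We get $(\nabla f(\hat x)-\hat\lambda)^T(u-\hat x)\ge0$. This is \eqref{s1}, because $\nu-\eta+\kappa=-\hat\lambda$.

Let $i\in J$. If $\hat x_i<b_i$, then $y=\hat x+te_i\in Y$ for small $t>0$, so \eqref{ylim} gives $\hat\lambda_i\ge0$ in the same way, that is, $\nu_i=0$. If $\hat x_i>a_i$, then $y=\hat x-te_i$ gives $\hat\lambda_i\le0$, that is, $\eta_i=0$. This proves \eqref{s2} for $i\in J$. Condition \eqref{s2} for $i\notin J$ and condition \eqref{s3} hold by the definition \eqref{mult}.
\end{proof}

\subsection{Consequences for a convex objective}
The next two statements are additions to the theorem and play no part in its proof. The first is the usual sufficiency of first order conditions. Similar statements appear in Lu and Zhang \cite{LZ} and, for fixed points of Douglas--Rachford splitting, in Dao and Tam \cite{DT}.

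\begin{corollary}\label{cor:min}
In Theorem \ref{thm:main}, let $f$ be convex. Then $\hat x$ minimizes $f$ among the feasible points with support $J$. If all $a_i>0$, it is a local minimizer of {\rm(P)}.
\end{corollary}

\begin{proof}
For feasible $x$ with support $J$, convexity and \eqref{s1}--\eqref{s3} give
\[
f(x)-f(\hat x)\ge\nabla f(\hat x)^T(x-\hat x)\ge\sum_{i\in J}\big[\nu_i(b_i-x_i)+\eta_i(x_i-a_i)\big]\ge0 .
\]
A feasible point with another support is at distance at least $\min_i a_i$ from $\hat x$.
\end{proof}

The second shows that, if the multipliers are bounded as in \cite{BLY}, one only needs the residual in the stopping test to vanish. Its level-crossing argument is of the kind used by Nurminskii \cite{N} for nonmonotone methods.

\begin{corollary}\label{cor:res}
Let $f$ be convex, let $\{\lambda^k\}$ be bounded and let $x^k-y^k\to0$. Then \eqref{diff} holds for the whole sequence, so Theorem \ref{thm:main} applies to every accumulation point.
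\end{corollary}

\begin{proof}
The iterates are bounded, since $Y$ is. By \eqref{lstep} and $x^k-y^k\to0$, condition \eqref{diff} holds along any subsequence on which $x^{k+1}-x^k\to0$. The function $L_\rho$ is $\rho$-strongly convex in $x$, so \eqref{xstep} and \eqref{ystep} give
\[
L_\rho(x^{k+1},y^{k+1},\lambda^k)+\frac\rho2\|x^{k+1}-x^k\|^2\le L_\rho(x^k,y^{k+1},\lambda^k)\le L_\rho(x^k,y^k,\lambda^k).
\]
By the hypotheses, it follows that
\begin{equation}\label{descent}
\frac\rho2\|x^{k+1}-x^k\|^2\le f(x^k)-f(x^{k+1})+o(1).
\end{equation}
It therefore suffices to show that the bounded sequence $f(x^k)$ converges.

Suppose that $\liminf f(x^k)<c<\limsup f(x^k)$. Then $f(x^k)\le c<f(x^{k+1})$ for infinitely many $k$, and \eqref{descent} gives \eqref{diff} along these $k$. Pass to a convergent subsequence of these iterates. Its limit has $f(\hat x)=c$. By Corollary \ref{cor:min}, $c$ is the minimum of $f$ over the feasible points with some fixed support. There are only finitely many such minima, whereas $c$ was arbitrary in an open interval. This is a contradiction.
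\end{proof}

\section{A numerical example}\label{sec:numerical}
Nonconvex ADMM is known to cycle \cite[Example 7]{LP}. The following instance satisfies every assumption of \cite[Theorem 4.3]{BLY} except \eqref{diff}, and the conclusion fails. Take
\[
n=2,\quad K=1,\quad X=R^2,\quad [a_i,b_i]=[10,11],\quad f(x)=\|x-(5,5)\|^2,\quad \rho=\omega=1 .
\]
Then $y^{k+1}$ is a point of $Y$ nearest to $x^k-\lambda^k$, and $3x^{k+1}=(10,10)+\lambda^k+y^{k+1}$. Start from $y^0=(0,10)$ and $\lambda^0=(2,-2)$. Each nearest point is unique, and the iterates are as follows.
\[
\begin{array}{c|cccc}
k & y^k & x^k & \lambda^k & x^k-\lambda^k\\ \hline
0 & (0,10) & (4,6) & (2,-2) & (2,8)\\
1,3,5,\dots & (0,10) & (4,6) & (-2,2) & (6,4)\\
2,4,6,\dots & (10,0) & (6,4) & (2,-2) & (4,6)
\end{array}
\]
The multipliers are bounded. At the accumulation point $\hat x=(4,6)$ no coordinate equals $0$, $a_i$ or $b_i$. Thus $\bar J$ is empty and $s,t$ are unrestricted, so the Robinson condition holds. But \eqref{s2} and \eqref{s3} force $\nu=\eta=\kappa=0$, and then \eqref{s1} fails because $\nabla f(\hat x)=(-2,2)$.

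\section{Conclusion}\label{sec:conclusion}
The convergence theorem for SSAL follows from one passage to the limit in the definition of the method, with the multipliers given by \eqref{mult}. The Robinson condition, boundedness of the multipliers, convexity of $f$, interior points of $X$ and positivity of the $a_i$ are all unnecessary. Assumption \eqref{diff} cannot be dropped, but for convex $f$ and bounded multipliers it reduces to $x^k-y^k\to0$.

\end{document}
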